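\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exc}{\mathcal{E}_{\alpha}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dirac}[1]{\boldsymbol{\delta}_{#1}}

\title{A Short Proof of the Distribution-Free Rates\\ in Neyman-Pearson Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalan and Kpotufe showed that the minimax rate of Neyman-Pearson classification over a class $\Hyp$ of VC dimension $d$ is $\sqrt{d/n}$ if $\Hyp$ \emph{separates three points}, and is $1/n$ or $0$ otherwise, up to logarithmic factors. We give a short, elementary proof of this characterization, for both known and unknown null distribution. The main new observation is that, without three-points-separation, the constraint imposed by a finitely supported null distribution amounts to avoiding two points. The remaining steps are symmetrization, a leave-one-out count, and two direct lower-bound computations, with no packings or information inequalities. All constants are explicit, and the $1/n$ rate is obtained with no logarithmic factor.
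\end{abstract}

\section{Introduction}
In \emph{Neyman-Pearson classification} the two kinds of error play different roles. False alarms must be kept below a level $\alpha$, and missed detections are to be made as rare as this allows. Formally, there are two distributions $\mu_0,\mu_1$ and a class $\Hyp$ of detection regions, of VC dimension $d$. From $n$ draws of $\mu_1$, the learner seeks a region of large $\mu_1$-mass in the feasible class $\Hyp_\alpha(\mu_0)\doteq\{h\in\Hyp:\mu_0(h)\le\alpha\}$.

\citet{KK} determined the distribution-free minimax rates of this problem for $\alpha<1/2$. They are governed by whether $\Hyp$ \emph{separates three points}, that is, contains two regions that miss a common point and are not nested. Our purpose is to give a simpler proof of their two main theorems, over the whole range of parameters. The argument changes in three places.

\begin{itemize}
\item \emph{Unknown $\mu_0$.} To tell the rate $1/n$ from the rate $0$, one must compare feasible classes at the three levels $\alpha$, $\alpha+\epsilon_0/2$ and $\alpha+\epsilon_0$, where $\epsilon_0$ is the permitted slack. The original proof does so by two separate mass-transport constructions, each with its own case analysis. We show that, without three-points-separation, a non-empty feasible class of a finitely supported distribution always has the form $\{h\in\Hyp:u,v\notin h\}$. The uniform distribution on $\{u,v\}$ then realizes this class at \emph{all} levels below $1/2$ at once. This replaces both constructions.

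\item \emph{The $\sqrt{d/n}$ lower-bound.} The original proof uses a Gilbert-Varshamov packing, Kullback-Leibler estimates and a Fano-type inequality when $d\ge17$, and Le Cam's method when $d<17$. We bound the excess risk from below by a linear function of the hidden signs and estimate one posterior mean. The same computation serves for every $d$, and it accounts directly for the event that the learner violates the constraint.

\item \emph{The $1/n$ upper-bound.} The original proof bounds the VC dimension of set differences and applies relative deviation inequalities, which gives $O(\log n/n)$. We exhibit $n+1$ disjoint events of equal probability, which gives $1/(n+1)$.
\end{itemize}

The only outside results needed are Sauer's lemma and the bound on the maximum of finitely many Rademacher sums. Both enter only in the classical $\tilde O(\sqrt{d/n})$ upper-bound.

\subsection*{Further Background and Related Work}
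Upper-bounds of order $\tilde O(n^{-1/2})$ for constrained empirical risk minimization go back to \citet{Cannon} and \citet{SN}, and rest on the theory of \citet{VC}. The dichotomy and its lower-bounds are due to \citet{KK}, whose proof is the only one we know of. We keep several of its ingredients: the learning rule, the fact that feasible classes are nested when separation fails (Lemma~\ref{lem:structure}(a)), and the hard distributions, built on paired points in one regime and on a rare point in the other. Later work treats distribution shift \citep{KDNK}, and uses paired points to obtain lower-bounds for classification with abstention \citep{KDH}.

The probabilistic techniques below come from ordinary classification. Averaging over a cube of signs, one coordinate at a time, is the method of \citet{Assouad}. Direct Bayesian analyses of such cubes appear in \citet{DL} and, in exact form, in \citet{KP}. The leave-one-out argument is classical; see \citet{HLW}. Lemma~\ref{lem:structure}(b) appears to be new, although order structure of a similar kind is known for classes of VC dimension one \citep{BD}.

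\section{Setup and Definitions}
The setting is that of \citet{KK}. Let $(\X,\Sigma)$ be a measurable space with measurable singletons, and let $\Hyp$ be a class of measurable functions $\X\to\{0,1\}$. We identify $h$ with the set $\{h=1\}$, so its two error probabilities are $\mu_0(h)$ and $1-\mu_1(h)$. The VC dimension $d$ of $\Hyp$ is the largest size of a set on which $\Hyp$ realizes all labelings, and is assumed finite. We write $\dirac{x}$ for the point mass at $x$, and
\[
\Hyp_\beta(\mu)\doteq\{h\in\Hyp:\mu(h)\le\beta\},\qquad
\U\doteq\{(\mu_0,\mu_1):\Hyp_\alpha(\mu_0)\neq\emptyset\}.
\]

\begin{definition}
For $(\mu_0,\mu_1)\in\U$, the {\bf excess risk} of $h\in\Hyp$ is
\[
\Exc(h)\doteq\max\Big\{0,\ \sup_{g\in\Hyp_\alpha(\mu_0)}\mu_1(g)-\mu_1(h)\Big\}.
\]
\end{definition}

\noindent{\bf Samples.} The data are independent samples $S_0\sim\mu_0^{n_0}$ and $S_1\sim\mu_1^n$, with empirical distributions $\hat\mu_0$ and $\hat\mu_1$. A learner is a map from data to $\Hyp$, and $\hat h$ stands for the map as well as its value.

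\medskip
\noindent{\bf Measurability.} As is customary in VC theory, suprema over $\Hyp$ are taken to be measurable, and empirical optimizers $\hat h(x)$ to be jointly measurable in the data and $x$. A convention of this kind is also implicit in the use of VC inequalities by \citet{KK}. Without one, empirical risk minimization can fail even over nested sets \citep{BD}.

\section{Main Results}
Two sets are \emph{nested} if one contains the other, and a \emph{chain} is a family of pairwise nested sets. A \emph{maximal element} of a family is a member that contains every member.

\begin{definition}[\citealp{KK}]
$\Hyp$ {\bf separates three points} if there are points $x_0,x^+,x^-$ at which one hypothesis takes the values $(0,1,0)$ and another takes the values $(0,0,1)$.
\end{definition}

Thus $\Hyp$ fails to separate three points exactly when
\begin{equation}\label{eq:nested}
\text{any two hypotheses that miss a common point are nested.}
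\end{equation}
In that case $d\le2$. Also $d\ge1$ as soon as $\Hyp$ has two members. The rate written as $d/n$ in \citet{KK} is therefore the rate $1/n$ below.

Theorems~\ref{thm:known} and~\ref{thm:unknown} are Theorems 1 and 2 of that paper, with explicit constants. Throughout, $0<\alpha<1/2$, $n\ge\max\{d,1\}$, and
\[
r_n\doteq\sqrt{\frac{8d\log(n+1)}{n}}.
\]

\subsection{Known $\mu_0$, Exact Level $\alpha$}
\begin{definition}
Let $\Hyp_\alpha(\mu_0)\ne\emptyset$. An {\bf exact learner} for $\mu_0$ is a map $S_1\mapsto\hat h\in\Hyp_\alpha(\mu_0)$. The minimax risk over these learners is $\Risk(\mu_0)\doteq\inf_{\hat h}\sup_{\mu_1}\E\,\Exc(\hat h)$.
\end{definition}

\begin{theorem}\label{thm:known}
Let $\mu_0$ range over the distributions with $\Hyp_\alpha(\mu_0)\neq\emptyset$.
\begin{enumerate}
\item[\rm(i)] If $\Hyp$ separates three points, then $\Risk(\mu_0)\le r_n$ for every $\mu_0$, and $\Risk(\mu_0)\ge\frac1{64}\sqrt{d/n}$ for some $\mu_0$.
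\item[\rm(ii)] If $\Hyp$ does not separate three points, then for every $\mu_0$:
\begin{enumerate}
\item[\rm(a)] if $\Hyp_\alpha(\mu_0)$ has no maximal element, then $\dfrac1{e(n+1)}\le\Risk(\mu_0)\le\dfrac1{n+1}$;
\item[\rm(b)] if $\Hyp_\alpha(\mu_0)$ has a maximal element, then $\Risk(\mu_0)=0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\subsection{Unknown $\mu_0$, Approximate Level $\alpha$}
Given $\epsilon_0,\delta_0>0$, let $n_0$ be a sample size such that, for every $\mu_0$,
\begin{equation}\label{eq:n0}
\Prob\Big(\sup_{h\in\Hyp}|\hat\mu_0(h)-\mu_0(h)|\le\epsilon_0/2\Big)\ge1-\delta_0.
\end{equation}
\citet{KK} take the least such $n_0$; any one will do here.

\begin{definition}
An {\bf approximate learner} is a map $(S_0,S_1)\mapsto\hat h$ with $\Prob(\hat h\in\Hyp_{\alpha+\epsilon_0}(\mu_0))\ge1-\delta_0$ for every $(\mu_0,\mu_1)\in\U$. The loss, and the minimax risk over these learners, are
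\[
L(h)\doteq\Exc(h)\cdot\one\{h\in\Hyp_{\alpha+\epsilon_0}(\mu_0)\},\qquad
\Risk\doteq\inf_{\hat h}\sup_{\U}\E\,L(\hat h).
\]
\end{definition}

\begin{theorem}\label{thm:unknown}
Let $0<\delta_0<1/2$, $0<\epsilon_0\le\alpha/d$ and $\alpha+2\epsilon_0<1/2$.
\begin{enumerate}
\item[\rm(i)] If $\Hyp$ separates three points, then $\frac1{64}\sqrt{d/n}\le\Risk\le r_n+\delta_0$.
\item[\rm(ii)] If $\Hyp$ does not separate three points, there are two cases.
\begin{enumerate}
\item[\rm(a)] If, for some finitely supported $\mu$, the class $\Hyp_{\alpha+\epsilon_0}(\mu)$ is non-empty and has no maximal element, then
\[
\frac{1-\delta_0}{e(n+1)}\le\Risk\le\frac1{n+1}+\delta_0.
\]
\item[\rm(b)] Otherwise, there is an approximate learner with $\Prob(\Exc(\hat h)=0)\ge1-\delta_0$ for every $(\mu_0,\mu_1)\in\U$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}[Reading of the original statement]
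Two points of wording are made explicit above. First, the class in {\rm(ii.a)} must be non-empty. For instance, the finite chain $\Hyp=\{\{a\},\{a,b\}\}$ has $\Hyp_{\alpha+\epsilon_0}(\dirac{a})=\emptyset$, but has $\Risk\le\delta_0$ by {\rm(ii.b)}, however small $\delta_0$ is. Second, \citet{KK} display {\rm(ii.b)} with an infimum over learners. What they describe and prove is the existence of a learner, as stated here.
\end{remark}

\section{Overview of Analysis}
Both theorems follow from the four lemmas of this section, which are proved in Appendix~\ref{app}. The first describes the feasible classes when separation fails.

\begin{lemma}[Two points suffice]\label{lem:structure}
Assume that $\Hyp$ does not separate three points. Let $\mu$ be a distribution and $0\le\beta<1/2$.
\begin{enumerate}
\item[\rm(a)] $\Hyp_\beta(\mu)$ is a chain.
\item[\rm(b)] If $\mu$ has finite support and $\Hyp_\beta(\mu)\ne\emptyset$, then $\Hyp_\beta(\mu)=\{h\in\Hyp:u,v\notin h\}$ for some points $u,v$, possibly equal. Consequently $\nu\doteq\frac12(\dirac{u}+\dirac{v})$ satisfies
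\[
\Hyp_\gamma(\nu)=\Hyp_\beta(\mu)\qquad\text{for all }0\le\gamma<1/2.
\]
\end{enumerate}
\end{lemma}

In particular, the case distinction in Theorem~\ref{thm:unknown}(ii) depends on neither $\alpha$ nor $\epsilon_0$. Case (a) occurs exactly when some class $\{h\in\Hyp:u,v\notin h\}$ is non-empty and has no maximal element.

\begin{example}
One point would not suffice. On $\X=\{a,b\}\cup\{1,2,\dots\}$, let $\Hyp$ consist of $\X\setminus\{a\}$, $\X\setminus\{b\}$ and the sets $\{1,\dots,k\}$, $k\ge0$. The hypotheses missing any one given point form a chain with a maximal element. Those missing both $a$ and $b$ have no maximal element.
\end{example}

\subsection{Supporting Upper-Bounds}
One rule, taken from \citet{KK}, gives all the upper-bounds.

\begin{alg}\label{alg}
Given a non-empty $\F\subset\Hyp$, return an $\hat h\in\F$ that maximizes $\hat\mu_1$, choosing the maximal element of $\F$ if there is one.
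\end{alg}

\begin{lemma}\label{lem:upper}
For a fixed non-empty $\F\subset\Hyp$ and any $\mu_1$, Algorithm~\ref{alg} satisfies
\[
\sup_{h\in\F}\mu_1(h)-\E\,\mu_1(\hat h)\le r_n.
\]
If $\F$ is a chain, the same holds with $1/(n+1)$ in place of $r_n$.
\end{lemma}

\subsection{Supporting Lower-Bounds}
We treat both kinds of learner together. For approximate learners, $\epsilon_0$ and $\delta_0$ are as in Theorem~\ref{thm:unknown}. For exact learners we put $\epsilon_0=\delta_0=0$ and let $S_0$ be empty, so that $L(\hat h)=\Exc(\hat h)$.

\begin{lemma}[$\Hyp$ separates three points]\label{lem:slow}
If $\Hyp$ separates three points, there is a $\mu_0$ with $\Hyp_\alpha(\mu_0)\neq\emptyset$ at which every exact or approximate learner has
\[
\sup_{\mu_1}\E\,L(\hat h)\ge\frac1{64}\sqrt{\frac dn}.
\]
\end{lemma}

\begin{lemma}[Chains with no maximal element]\label{lem:fast}
Assume that $\Hyp_\alpha(\mu_0)=\Hyp_{\alpha+\epsilon_0}(\mu_0)$, and that this class is a non-empty chain with no maximal element. Then every exact learner, and also every approximate learner if $\mu_0$ has finite support, has
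\[
\sup_{\mu_1}\E\,L(\hat h)\ge\frac{1-\delta_0}{e(n+1)}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:known}: Exact Level $\alpha$}
$\bullet$ \emph{Upper bounds.} Run Algorithm~\ref{alg} on $\F=\Hyp_\alpha(\mu_0)$. Lemma~\ref{lem:upper} gives (i). It also gives (ii.a), since $\F$ is then a chain by Lemma~\ref{lem:structure}(a). In (ii.b) the output contains every feasible hypothesis, so its excess risk is $0$.

\noindent$\bullet$ \emph{Lower bounds.} Lemma~\ref{lem:slow} gives (i), and Lemma~\ref{lem:fast} gives (ii.a).\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:unknown}: Approximate Level $\alpha$}
$\bullet$ \emph{Upper bounds.} Run Algorithm~\ref{alg} on $\F=\Hyp_{\alpha+\epsilon_0/2}(\hat\mu_0)$, returning a fixed hypothesis if $\F$ is empty. The event $\Omega$ in \eqref{eq:n0} depends only on $S_0$, and on it
\[
\emptyset\neq\Hyp_\alpha(\mu_0)\subset\F\subset\Hyp_{\alpha+\epsilon_0}(\mu_0).
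\]
Hence $\hat h$ is an approximate learner. On $\Omega$ we have $L(\hat h)\le\sup_{h\in\F}\mu_1(h)-\mu_1(\hat h)$, and the complement of $\Omega$ contributes at most $\delta_0$ to $\E\,L(\hat h)$. Applying Lemma~\ref{lem:upper} conditionally on $S_0$ gives (i) and, with Lemma~\ref{lem:structure}(a), also (ii.a).

In (ii.b), Lemma~\ref{lem:structure}(b) shows that on $\Omega$ we have $\F=\Hyp_{\alpha+\epsilon_0}(\nu)$ for a finitely supported $\nu$. By assumption $\F$ then has a maximal element. This element is the output and contains every member of $\Hyp_\alpha(\mu_0)$, so $\Exc(\hat h)=0$.

\noindent$\bullet$ \emph{Lower bounds.} Lemma~\ref{lem:slow} gives (i). In (ii.a), Lemma~\ref{lem:structure}(b) provides a finitely supported $\nu$ with $\Hyp_\alpha(\nu)=\Hyp_{\alpha+\epsilon_0}(\nu)=\Hyp_{\alpha+\epsilon_0}(\mu)$. Apply Lemma~\ref{lem:fast} with $\mu_0=\nu$.\hfill$\square$

\appendix
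\section{Proofs}\label{app}

\subsection{Supporting Results}
For any distribution $\mu$,
\begin{equation}\label{eq:atoms}
\text{if $h,h'$ are nested and $\mu(h)\le\mu(h')$, then every point of positive mass in $h$ lies in $h'$.}
\end{equation}
Indeed, such a point outside $h'$ would force $h'\subset h$ and $\mu(h')<\mu(h)$.

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
(a) The union of two members of $\Hyp_\beta(\mu)$ has mass at most $2\beta<1$. They therefore miss a common point, and \eqref{eq:nested} applies.

(b) Since $\mu$ takes finitely many values, we can make the following choices in turn.
\begin{itemize}
\item Let $f$ be a heaviest member of $\Hyp_\beta(\mu)$, and $u\notin f$ a point of positive mass.
\item Let $g$ be a lightest hypothesis among those that miss $u$ and have mass greater than $\beta$, or $g=\X$ if there are none. As $\mu(g)>\mu(f)$, there is a point $v\in g\setminus f$ of positive mass.
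\end{itemize}
Let $h\in\Hyp$. If $\mu(h)\le\beta$, then $h$ is nested with $f$ and no heavier, so $u,v\notin h$ by \eqref{eq:atoms}. If $\mu(h)>\beta$ and $u\notin h$, then $h$ is nested with $g$ by \eqref{eq:nested} and no lighter, so $v\in h$ by \eqref{eq:atoms}. Thus $\Hyp_\beta(\mu)=\{h\in\Hyp:u,v\notin h\}$. Finally, $\nu(h)=0$ on this class and $\nu(h)\ge1/2$ off it.
\end{proof}

\subsection{Proofs of the Upper-Bounds}
Let $\xi_1,\dots,\xi_n$ be independent uniform signs. We use two textbook facts \citep[Chapter~3]{Mohri}. By Sauer's lemma, $\Hyp$ realizes at most $(n+1)^d$ labelings of any $n$ points. By Massart's lemma, $\E\max_{w\in W}\sum_i\xi_iw_i\le\sqrt{2n\log|W|}$ for every non-empty $W\subset\{0,1\}^n$.

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Fix $h\in\F$. The first bound is the usual symmetrization argument. We have $\mu_1(h)=\E\,\hat\mu_1(h)\le\E\,\hat\mu_1(\hat h)$. With $(X_i')$ an independent copy of the sample $(X_i)$, it follows that
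\begin{align}
\mu_1(h)-\E\,\mu_1(\hat h)
&\le\E\sup_{g\in\Hyp}\big(\hat\mu_1(g)-\mu_1(g)\big)\label{eq:dev}\\
&\le\frac1n\,\E\sup_{g\in\Hyp}\sum_{i=1}^n\xi_i\big(g(X_i)-g(X_i')\big)
\le\frac2n\,\E\sup_{g\in\Hyp}\sum_{i=1}^n\xi_ig(X_i)\le r_n.\nonumber
\end{align}
The last step applies the two facts conditionally on the sample.

Now let $\F$ be a chain. By \eqref{eq:atoms} for $\hat\mu_1$, the output contains every sample point that lies in $h$. Draw $X_0,\dots,X_n$ independently from $\mu_1$, and let $h_i$ be the output when $X_i$ is left out. Each of the $n+1$ events $\{X_i\in h\setminus h_i\}$ has probability $\E\,\mu_1(h\setminus\hat h)$. These events are disjoint: if those for $i\ne j$ both occurred, then $X_i\in h_j\setminus h_i$ and $X_j\in h_i\setminus h_j$, which is impossible in a chain. Hence
\[
\mu_1(h)-\E\,\mu_1(\hat h)\le\E\,\mu_1(h\setminus\hat h)\le\frac1{n+1}.\qedhere
\]
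\end{proof}

\begin{remark}[The remaining logarithm]
Chaining gives $\E\sup_{g\in\Hyp}|\hat\mu_1(g)-\mu_1(g)|\le C\sqrt{d/n}$ for $d\ge1$ and a universal constant $C$ \citep[Theorem~8.3.23]{Vershynin}. Using this in \eqref{eq:dev} replaces $r_n$ by $C\sqrt{d/n}$ in both theorems. Apart from the additive $\delta_0$, all bounds then match up to universal constants, which closes the logarithmic gaps left open by \citet{KK}. The theorems as stated do not rely on this remark.
\end{remark}

\subsection{Proofs of the Lower-Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Let $m\doteq\max\{1,\lfloor(d-1)/2\rfloor\}$. Then $d/4\le m\le d$, and $m=d$ only if $d=1$. There are $2m+1$ distinct points $x_0,x_1^\pm,\dots,x_m^\pm$ such that, for each $\sigma\in\{\pm1\}^m$, some $h_\sigma\in\Hyp$ contains exactly $x_1^{\sigma_1},\dots,x_m^{\sigma_m}$ among them. For $m=1$ this is three-points-separation, and for $m\ge2$ it holds because $2m+1\le d$. Put $\Delta\doteq\frac14\sqrt{m/n}\le\frac14$ and define
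\[
\mu_0(x_0)=1-2\alpha,\qquad\mu_0(x_i^\pm)=\frac\alpha m,\qquad
\mu_1^\sigma(x_i^\pm)=\frac{1\pm\sigma_i\Delta}{2m}.
\]
Then $h_\sigma\in\Hyp_\alpha(\mu_0)$ and $\mu_1^\sigma(h_\sigma)=(1+\Delta)/2$.

\medskip
\noindent{\bf The constraint.} Let $G$ be the event that $\hat h$ belongs to $\Hyp_{\alpha+\epsilon_0}(\mu_0)$ and contains at most $m$ of the points $x_i^\pm$. We claim that $\Prob(G)\ge1-\delta_0>1/2$ under every $\sigma$. If $\epsilon_0<\alpha/m$, the first condition in $G$ implies the second, so the claim is the learner's guarantee.

The only other possibility is an approximate learner with $d=m=1$ and $\epsilon_0=\alpha<1/6$. In this case, move mass $\eta\in(0,1/3)$ in $\mu_0$ from $x_0$ to $x_1^+$. The new pair is in $\U$, as $h_{-1}$ remains feasible. A hypothesis of new mass at most $2\alpha$ misses $x_0$ and at least one of $x_1^\pm$, so it meets both conditions in $G$. Thus $\Prob(G)\ge1-\delta_0$ when $S_0$ is drawn from the new distribution. This probability is a polynomial in $\eta$, and letting $\eta\to0$ proves the claim.

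\medskip
\noindent{\bf A linear bound on the loss.} If $\hat h$ contains $k$ of the points $x_i^\pm$, then
\[
\mu_1^\sigma(\hat h)=\frac k{2m}+\frac\Delta{2m}\sum_{i=1}^m\sigma_i\big(\hat h(x_i^+)-\hat h(x_i^-)\big).
\]
Let $B_i\doteq\one_G\cdot(\hat h(x_i^+)-\hat h(x_i^-))$, a function of the data with $|B_i|\le1$. On $G$ we have $k\le m$, and comparison with $h_\sigma$ gives
\begin{equation}\label{eq:linear}
L(\hat h)\ge\frac\Delta2\Big(\one_G-\frac1m\sum_{i=1}^m\sigma_iB_i\Big).
\end{equation}
This also holds off $G$, where the right side is $0$.

\medskip
\noindent{\bf The posterior mean.} Now draw $\sigma$ uniformly. Let $D_i$ be the number of occurrences of $x_i^+$ in $S_1$ minus that of $x_i^-$, so that $\E[\sigma_iD_i]=n\Delta/m$. The sample $S_0$ is independent of $(\sigma,S_1)$, and the likelihood of $S_1$ factors over $i$. The posterior odds of $\sigma_i=+1$ are therefore $\big(\frac{1+\Delta}{1-\Delta}\big)^{D_i}$, that is,
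\[
M_i\doteq\E[\sigma_i\mid S_0,S_1]=\tanh(\theta D_i),\qquad\text{where }\tanh\theta=\Delta.
\]
Since $D_i$ is an integer, and $\tanh$ is odd and is concave on $[0,\infty)$, the mean $M_i$ has the sign of $D_i$ and $|M_i|\le\Delta|D_i|$. Hence
\[
\E M_i^2\le\Delta\,\E[M_iD_i]=\Delta\,\E[\sigma_iD_i]=\frac{n\Delta^2}m=\frac1{16},
\]
and so $\E[\sigma_iB_i]=\E[M_iB_i]\le\E|M_i|\le1/4$. Taking expectations in \eqref{eq:linear}, we find that some $\sigma$ has expected loss at least
\[
\frac\Delta2\Big(\frac12-\frac14\Big)=\frac1{32}\sqrt{\frac mn}\ge\frac1{64}\sqrt{\frac dn}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
Write $\F$ for the chain. Fix any point $x$, and let $h_0$ be the learner's output on $S_0$ and the constant sample $(x,\dots,x)$. The learner's guarantee for the pair $(\mu_0,\dirac{x})$ gives $\Prob(h_0\in\F)\ge1-\delta_0$.

The sample $S_0$ takes finitely many values, so $h_0$ has a largest possible value $f$ in $\F$. As $\F$ has no maximal element, there are $g\in\F$ with $g\supset f$ and a point $y\in g\setminus f$. Let
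\[
\mu_1\doteq(1-p)\,\dirac{x}+p\,\dirac{y},\qquad p\doteq\frac1{n+1}.
\]
The events $\{h_0\in\F\}$ and $\{S_1=(x,\dots,x)\}$ are independent. When both occur, $\hat h=h_0\subset f$, so $L(\hat h)\ge\mu_1(g\setminus f)\ge p$. Therefore
\[
\E\,L(\hat h)\ge(1-\delta_0)(1-p)^n\,p\ge\frac{1-\delta_0}{e(n+1)}.\qedhere
\]
\end{proof}

\end{document}
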